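# Minimal Memory for Pareto-Minimal-Forgetting Continual Learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner facing conflicting tasks can recover the joint-training solution if it remembers each past loss up to an additive constant. Nair, Eryilmaz and Liu (2026) state that, for a least-squares task with $d$ parameters and rank $r$, the minimal such memory consists of $dr-r(r-3)/2$ real numbers. Their argument for minimality uses the dimension of a quotient manifold of positive semidefinite matrices. In this paper, we give an elementary proof. A one-line formula produces a rank-$r$ task whose first $r$ normal equations have any prescribed coefficients in an open set, and counting cubes shows that fewer numbers cannot describe all these tasks. The proof covers every rank and uses no manifolds, no uniqueness of matrix factorizations and no algebraic topology. We also derive the accompanying $O(d^2)$-memory updates and forgetting guarantees from one gradient identity.

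## 1 Introduction

In *continual learning* (CL), tasks arrive one at a time and their data are then discarded. When the tasks have no common minimizer, some forgetting is unavoidable. A natural target is then a Pareto-optimal trade-off that a learner holding all the data could have chosen. This raises the question of how much must be stored about each task.

Recently, Nair, Eryilmaz and Liu (2026) studied this question through their *Pareto-minimal-forgetting continual learner* (PMF-CL). Their central result, Theorem 4.1, identifies the *minimal sufficient information* (MSI) of a linear regression task. It consists of the singular values, the transformed targets, and the right singular vectors stored as rotation angles.

The substantial assertion is that nothing smaller suffices. They identify a loss with its Hessian and linear coefficient, and view the rank-$r$ Hessians as a quotient manifold under the orthogonal group. They then add the dimensions of the linear coefficient, note that all such pairs come from data, and compare the total with a count based on the Stiefel manifold. The passage from this dimension count to a memory lower bound is left implicit.

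However, a lower bound does not require a description of the space of losses. It is enough to find sufficiently many *values* that the memory must reproduce and that the data can set freely. Our contributions are as follows:

- We prove the MSI theorem for every dimension, rank and sample size. Minimality follows from one explicit dataset and a cube count. The complete proof is Appendix A.1.
- We state the storage model explicitly. The same dataset also gives the lower bound for continuous encoders and a bound for finite memories, so the count does not depend on our choice of model.
- For completeness, we prove the four iterative-update and forgetting theorems of Nair et al. together, for quadratic and *quadratic upper bounded* (QUB) losses.

Section 2 discusses earlier work, and Section 3 gives the definitions. Sections 4 and 5 state the results, with the theorem numbers of Nair et al. Section 6 concludes, and the appendices contain the proofs.

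## 2 Related Work

**Exact continual learning.** Peng, Giampouras and Vidal (2023) study learners that never forget when the tasks share a minimizer. Nair et al. (2026) remove this assumption. As they point out, their regression update is recursive least squares (Plackett, 1950), and we claim no novelty for it. Their storage of orthonormal matrices by Givens rotations is also standard (Shepard, Brozell and Gidofalvi, 2015). Our proof of sufficiency is a condensed form of theirs. What we replace is the proof of minimality.

**Fixed-rank matrices.** The dimension of the rank-$r$ positive semidefinite (p.s.d.) matrices can be obtained from a quotient construction (Massart and Absil, 2020) or from uniqueness of a reduced Cholesky factor (Neuman, Xie and Sun, 2021). The idea of treating the first $r$ rows as the free entries is familiar from singular Wishart distributions (Srivastava, 2003). We use only its easy half, that these entries can be prescribed. We never need them to determine the rest of the matrix.

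**Memory lower bounds.** The closest argument we know is that of Jenkinson Alvarez (2026), who determines the exact continuous state dimension of ridge regression without a rank constraint. That proof realizes an open set of statistics through a matrix square root and then applies invariance of domain. Our dataset reduces to that construction when $r=d$. We handle all ranks and replace the topological theorem by counting. Lipschitz decoders, and the covering argument that goes with them, come from analog compression (Wu and Verdú, 2010) and approximation theory (Petrova and Wojtaszczyk, 2021). Bit lower bounds for related approximate problems appear in Jenkinson Alvarez (2026) and Xu (2026).

Thus the ingredients are classical. Our contribution is to combine them into a short proof of the MSI theorem that invokes none of these results.

## 3 Continual Learning with Loss-Preserving Memory

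**Notation.** Task $t$ has $n_t\ge1$ samples and a loss $L_t:\mathbb R^d\to\mathbb R_{\ge0}$. We write $N_k=n_1+\dots+n_k$, with $N_0=0$. The standard basis vectors are $e_1,\dots,e_d$, and $A^\dagger$ is the Moore–Penrose pseudo-inverse. Following Nair et al., $\|z\|_\Sigma:=\|\Sigma z\|_2$.

### 3.1 Multi-Task Learning

**Definition 3.1 (Pareto Optimality).** A parameter $\theta$ is *Pareto optimal* for $L_1,\dots,L_k$ if no $\theta'$ satisfies $L_t(\theta')\le L_t(\theta)$ for all $t\le k$ with at least one strict inequality.

After $k$ tasks, PMF-CL seeks a minimizer of $\sum_{t\le k}\alpha_t^{(k)}L_t$, where $\alpha_t^{(k)}=n_t/N_k$. This sum is the empirical risk of the pooled data. The weights are positive, so every minimizer is Pareto optimal.

**Definition 3.2 (Forgetting).** The forgetting of task $t$ at $\theta$ is $F_t(\theta)=L_t(\theta)-\inf L_t$.

### 3.2 Minimal Sufficient Information

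Nair et al. measure memory by counting real numbers, without specifying which encodings are allowed. Some convention is necessary, since interleaving digits packs any finite list of reals into one. We allow any encoder and ask only for mild regularity of the decoder.

**Definition 3.3 (Representation; MSI).** A *representation of size $p$* for a family of tasks consists of a set $Z\subseteq\mathbb R^p$ and a function $\tilde L:\mathbb R^d\times Z\to\mathbb R$ such that:

1. for each task in the family, with loss $L$, some $z\in Z$ makes $\tilde L(\cdot\,;z)-L$ constant;
2. for each fixed $\theta$, the map $z\mapsto\tilde L(\theta;z)$ is locally Lipschitz on $Z$.

An *MSI* is a representation of least size.

Condition 2 holds for every continuously differentiable decoder, including that of Nair et al. We place the condition on the decoder because singular vectors and rotation angles need not vary continuously with the data. Appendix C treats other conventions.

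## 4 PMF-CL for Regression

### 4.1 Linear Regression

A regression task consists of $X_t\in\mathbb R^{n_t\times d}$ and $y_t\in\mathbb R^{n_t}$, with loss
$$L_t(\theta)=\frac1{2n_t}\|X_t\theta-y_t\|_2^2 .$$

**Economy SVD.** Let $r_t=\operatorname{rank}X_t$, and write $X_t=U_t\Sigma_tV_t^\top$. Here $U_t$ and $V_t$ each have $r_t$ orthonormal columns, and $\Sigma_t$ is diagonal with positive diagonal entries. Put $\tilde y_t=\Sigma_t^{-1}U_t^\top y_t$. As in Nair et al., the integers $n_t,d,r_t$ are not counted as storage. A task of rank zero has constant loss and needs no memory.

**Theorem 4.1 (MSI for Linear Regression).** *Fix $n_t$, $d$ and $1\le r_t\le\min(n_t,d)$, and consider all regression tasks of this size and rank.*

*(a) Each loss satisfies*
$$L_t(\theta)=\frac1{2n_t}\|V_t^\top\theta-\tilde y_t\|_{\Sigma_t}^2+\min_{\theta'}L_t(\theta').\tag{1}$$

*(b) The triple $(\mathcal S(V_t),\Sigma_t,\tilde y_t)$, where $\mathcal S(V_t)$ lists the Givens angles of $V_t$, is a representation of size*
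$$m=dr_t-\frac{r_t(r_t-3)}2 .$$

*(c) Every representation has size at least $m$. Hence this triple is an MSI.*

The proof is in Appendix A.1. The count has a direct explanation. The first $r$ of the normal equations $X^\top X\theta=X^\top y$ contain $r(d+1)$ coefficients, of which $\binom r2$ are repeated by symmetry. The remaining $r(d+1)-\binom r2=m$ can be varied independently. This form also shows that $m$ never exceeds the size $n_t(d+1)$ of the dataset.

**Memory-efficient updates.** The stored losses can be merged as they arrive.

**Theorem 4.2 (Iterative PMF-CL for Linear Regression).** *Start from $A_0=0$ and any $\theta_0^\star$. For $k\ge1$, let*
$$A_k=\frac{N_{k-1}}{N_k}A_{k-1}+\frac{\alpha_k^{(k)}}{n_k}V_k\Sigma_k^2V_k^\top .$$
*Then the system*
$$A_k\Delta\theta_k=\frac{\alpha_k^{(k)}}{n_k}V_k\Sigma_k^2\,(\tilde y_k-V_k^\top\theta_{k-1}^\star)$$
*is solvable. For any solution, $\theta_k^\star=\theta_{k-1}^\star+\Delta\theta_k$ minimizes $\sum_{t\le k}\alpha_t^{(k)}L_t$ and is Pareto optimal. The retained state $(A_k,\theta_k^\star,N_k)$ has $O(d^2)$ entries for every $k$.*

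The proof is in Appendix A.2.

### 4.2 Forgetting in Regression

The next result, proved in Appendix B, does not depend on which minimizer is selected.

**Theorem 4.3 (Forgetting for Regression).** *Let $\nu_k=\sum_{i\le k}(\alpha_i^{(k)}/n_i)V_i\Sigma_i^2\tilde y_i$. For every minimizer $\theta_k^\star$ of $\sum_{i\le k}\alpha_i^{(k)}L_i$ and every $t\le k$,*
$$F_t(\theta_k^\star)=\frac1{2n_t}\|V_t^\top A_k^\dagger\nu_k-\tilde y_t\|_{\Sigma_t}^2 .$$

Theorems 4.2 and 4.3 cover basis-function regression by taking $X_t$ to be the feature matrix.

**Remark 4.4 (Misprints).** Our statements correct a few misprints in Nair et al.

- The definition of $\tilde y_t$ needs the transpose of $U_t$.
- The size $m$ is the one in their main text. The restatement in their appendix counts only the angles.
- The factors $1/n_k$ in Theorem 4.2 follow their appendix, and the same factors belong in $\nu_k$.
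- The norm in Theorem 4.3 needs the weight $\Sigma_t$. For $X_1=X_2=(2)$, $y_1=0$ and $y_2=4$, we have $\theta_2^\star=1$ and $F_1(\theta_2^\star)=2$, whereas the unweighted formula gives $1/2$.

## 5 Quadratic Upper Bounded Losses

The same update applies to quadratic surrogates of more general losses.

**Assumption 5.1 (Quadratic Upper Bound).** Each $L_t$ has a minimizer $\theta_t^{\min}$ and a symmetric p.s.d. matrix $H_t$ such that, for all $\theta$,
$$L_t(\theta)\le L_t^{\rm qub}(\theta):=L_t(\theta_t^{\min})+\tfrac12(\theta-\theta_t^{\min})^\top H_t(\theta-\theta_t^{\min}).$$

**Theorem 5.2 (Iterative PMF-CL for QUB Loss).** *Under Assumption 5.1, start from $A_0=0$ and any $\theta_0^\star$, and let $A_k=\frac{N_{k-1}}{N_k}A_{k-1}+\alpha_k^{(k)}H_k$. Then the system*
$$A_k\Delta\theta_k=\alpha_k^{(k)}H_k(\theta_k^{\min}-\theta_{k-1}^\star)\tag{2}$$
*is solvable. For any solution, $\theta_k^\star=\theta_{k-1}^\star+\Delta\theta_k$ minimizes $\sum_{t\le k}\alpha_t^{(k)}L_t^{\rm qub}$ and is Pareto optimal for the surrogates. The retained state has $O(d^2)$ entries.*

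**Theorem 5.3 (Forgetting for QUB Loss).** *In the setting of Theorem 5.2, let $\nu_k=\sum_{i\le k}\alpha_i^{(k)}H_i\theta_i^{\min}$. For every $t\le k$,*
$$F_t(\theta_k^\star)\le\tfrac12(A_k^\dagger\nu_k-\theta_t^{\min})^\top H_t(A_k^\dagger\nu_k-\theta_t^{\min}).$$

The proofs are in Appendices A.2 and B.

## 6 Conclusion

The minimal memory of a rank-$r$ regression loss equals the number of distinct coefficients in its first $r$ normal equations. Givens rotations store the loss with that many numbers, and one explicit family of datasets shows that all of them are needed. As in Nair et al., minimality is a worst-case statement over tasks of a given rank. Restricted task families may need less memory.

**AI use statement.** This paper was written by an AI system. The proofs have not been checked by a proof assistant.

**Reproducibility statement.** All proofs appear in Appendices A–C. No result relies on computation.

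## References

- A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
- R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.
- E. Massart and P.-A. Absil. Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. *SIAM J. Matrix Anal. Appl.*, 41(1):171–198, 2020.
- S. Nair, A. Eryilmaz and J. Liu. PMF-CL: Pareto-minimal-forgetting continual learner for conflicting tasks. arXiv:2605.19145, 2026.
- A. M. Neuman, Y. Xie and Q. Sun. Restricted Riemannian geometry for positive semidefinite matrices. arXiv:2105.14691, 2021.
- L. Peng, P. Giampouras and R. Vidal. The ideal continual learner: An agent that never forgets. *ICML*, 2023.
- G. Petrova and P. Wojtaszczyk. Lipschitz widths. arXiv:2111.01341, 2021.
- R. L. Plackett. Some theorems in least squares. *Biometrika*, 37:149–157, 1950.
- R. Shepard, S. R. Brozell and G. Gidofalvi. The representation and parametrization of orthogonal matrices. *J. Phys. Chem. A*, 119, 2015.
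- M. S. Srivastava. Singular Wishart and multivariate beta distributions. *Ann. Statist.*, 31(5):1537–1560, 2003.
- Y. Wu and S. Verdú. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 56(8):3721–3748, 2010.
- P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.

## A Analysis of MSI and Iterative Updates

### A.1 MSI for Linear Regression (Theorem 4.1)

*Proof.* We drop the index $t$.

**(a) The identity.** We have
$$X\theta-y=U\Sigma(V^\top\theta-\tilde y)-(I-UU^\top)y .$$
The two terms are orthogonal. The first vanishes at $\theta=V\tilde y$, and the second does not depend on $\theta$. Pythagoras' theorem gives (1).

**(b) Sufficiency.** Rotations in the coordinate planes $(1,2),\dots,(1,d)$ send the first column of $V$ to $e_1$: each clears one entry and leaves the first entry nonnegative. By orthogonality, the other columns now have first entry zero, so we repeat on the remaining coordinates. Column $i$ is sent to $e_i$ using $d-i$ angles. The only exception is $i=r=d$, where the column may end as $-e_d$. In that case we negate the last columns of $U$ and $V$ beforehand, which gives another SVD of $X$.

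Undoing the rotations expresses $V$ as a smooth function of the angles. Together with $\Sigma$ and $\tilde y$, we store
$$\sum_{i=1}^r(d-i)+2r=m\tag{3}$$
numbers. The first term on the right of (1) is a smooth function of these numbers, so it is a decoder as in Definition 3.3.

**(c) Minimality.** Write the first $r$ rows of $X^\top[\,X\;\;y\,]$ as $[\,S\;\;B\;\;c\,]$, where $S$ is symmetric $r\times r$, $B$ is $r\times(d-r)$, and $c\in\mathbb R^r$. Row $i$ has $d-i+2$ entries on or to the right of the diagonal. By (3), these entries identify the space of such triples with $\mathbb R^m$.

*The data can set these entries freely.* Let $\Omega\subset\mathbb R^m$ be the nonempty open set of triples with $S$ positive definite. Given a triple in $\Omega$, take
$$[\,X\;\;y\,]=S^{-1/2}\,[\,S\;\;B\;\;c\,],\tag{4}$$
padded with $n-r$ zero rows. The leading $r\times r$ block of $X$ is $S^{1/2}$. Hence $X$ has rank $r$, and the first $r$ rows of $X^\top[\,X\;\;y\,]$ are $S^{1/2}S^{-1/2}[\,S\;\;B\;\;c\,]=[\,S\;\;B\;\;c\,]$.

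*The memory must reproduce them.* Expanding the square in $L$ gives, for all $i$ and $j$,
$$\begin{aligned}(X^\top X)_{ij}&=n\,[L(e_i+e_j)-L(e_i)-L(e_j)+L(0)],\\ (X^\top y)_i&=\tfrac n2\,[L(-e_i)-L(e_i)].\end{aligned}\tag{5}$$
Additive constants cancel in both expressions. Given a representation of size $p$, substitute $\tilde L(\cdot\,;z)$ for $L$ in (5), with $i\le r$ and $i\le j\le d$. This defines a locally Lipschitz map $\Phi:Z\to\mathbb R^m$. By (4) and condition 1 of Definition 3.3, $\Phi(Z)\supseteq\Omega$.

*Counting.* Suppose $p<m$. The set $Z$ is covered by the countably many cubes $Q\subset\mathbb R^p$ with rational vertices for which $\Phi$ is Lipschitz on $Z\cap Q$. Cut one such cube into $q^p$ equal subcubes. The part of $Z$ in each subcube is mapped into a ball of radius $O(1/q)$. So $\Phi(Z\cap Q)$ is covered by balls of total volume $O(q^{p-m})$, which tends to zero as $q\to\infty$. Thus $\Phi(Z)$ has measure zero and cannot contain $\Omega$. Therefore $p\ge m$. ∎

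### A.2 Iterative Updates (Theorems 4.2 and 5.2)

*Proof of Theorem 5.2.* The convex function $\sum_{t\le k}\alpha_t^{(k)}L_t^{\rm qub}$ has gradient $g_k(\theta)=\sum_{t\le k}\alpha_t^{(k)}H_t(\theta-\theta_t^{\min})$. With $g_0=0$, the choice $\alpha_t^{(k)}=n_t/N_k$ gives
$$g_k(\theta)=\frac{N_{k-1}}{N_k}\,g_{k-1}(\theta)+\alpha_k^{(k)}H_k(\theta-\theta_k^{\min}).\tag{6}$$
Comparing linear parts shows that $A_k=\sum_{t\le k}\alpha_t^{(k)}H_t$, so $g_k(\theta)=A_k\theta-\nu_k$. The matrices $H_t$ are p.s.d. and the weights are positive, so
$$\ker A_k\subseteq\ker H_t\qquad(t\le k).\tag{7}$$
Taking orthogonal complements gives $\operatorname{range}H_k\subseteq\operatorname{range}A_k$. Hence (2) is solvable.

By induction, $g_{k-1}(\theta_{k-1}^\star)=0$. By (6), the right side of (2) is then $-g_k(\theta_{k-1}^\star)$. So (2) says exactly that $g_k(\theta_k^\star)=0$. Thus $\theta_k^\star$ minimizes the positively weighted sum and is Pareto optimal. The next step uses only $A_k$, $\theta_k^\star$, $N_k$ and the new task. ∎

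*Proof of Theorem 4.2.* By (1), Assumption 5.1 holds with equality for
$$H_t=\tfrac1{n_t}V_t\Sigma_t^2V_t^\top,\qquad\theta_t^{\min}=V_t\tilde y_t.\tag{8}$$
Substitute these into Theorem 5.2 and use $V_t^\top V_t=I$. ∎

## B Forgetting Analysis (Theorems 4.3 and 5.3)

*Proof.* Assumption 5.1 gives
$$F_t(\theta_k^\star)\le\tfrac12(\theta_k^\star-\theta_t^{\min})^\top H_t(\theta_k^\star-\theta_t^{\min}).$$
Every minimizer of the weighted surrogate sum satisfies $A_k\theta_k^\star=\nu_k$, so $\theta_k^\star-A_k^\dagger\nu_k\in\ker A_k$. By (7), we may replace $\theta_k^\star$ by $A_k^\dagger\nu_k$ on the right. This proves Theorem 5.3. For regression the inequality is an equality, and substituting (8) proves Theorem 4.3. ∎

## C Extension to Other Storage Models

The proof of Theorem 4.1 does not use this appendix. Here we check that the datasets (4) give the same count under other conventions.

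**Discrete side information.** Suppose the learner may also store an arbitrary integer for free, with one locally Lipschitz decoder for each value. If $p<m$, each decoder reaches only a null subset of $\Omega$, and a countable union of null sets is null. So $p\ge m$ still holds.

**Continuous encoders.** Suppose the decoder is arbitrary, but the stored vector $z\in\mathbb R^p$ is a continuous function of $(X,y)$. Composing with (4) gives a continuous map $\Omega\to\mathbb R^p$, which is injective by (5). Invariance of domain states that a continuous injection from an open subset of $\mathbb R^m$ into $\mathbb R^m$ has open image (Hatcher, 2002, Theorem 2B.3). If $p<m$, regard $\mathbb R^p$ as a proper subspace of $\mathbb R^m$. It contains no nonempty open set, a contradiction. So $p\ge m$.

**Finite memories.** Suppose the encoder and decoder are both arbitrary and the memory has $2^\beta$ states. Since $\Omega$ is a nonempty open cone, it contains a unit cube. Suppose each loss arising from this cube through (4) is reproduced, up to a constant, within $\varepsilon$ at the points used in (5). Then (5) recovers each coordinate within $4n\varepsilon$. The unit cube is therefore covered by $2^\beta$ cubes of side $8n\varepsilon$, and comparing volumes gives
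$$\beta\ge m\log_2\frac1{8n\varepsilon}.$$
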